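# A Short Proof of the Sample Error Bound for Graph-induced Operator-valued Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Balamurugan bound the sample error of function-to-function regression with a learned graph-induced operator-valued kernel by the fourth root of a Rademacher average of the kernel class. We prove their inequality, with its constants and for an arbitrary locally Lipschitz loss, by evaluating each predicted function at one random point. The estimate $\|u\|_{L^2}^2\le\|u\|_{L^1}\|u\|_{L^\infty}$ then reduces the problem to one about scalar kernels. The printed statement needs two qualifications, and we show by counterexamples that neither can be omitted. The kernel class cannot be arbitrary, and the upper bound $\beta$ on the outputs must be normalized. For the graph-induced class, $\beta\ge1$ suffices for convex losses and $\beta\ge\sqrt2$ for all losses. A form of the bound valid for every $\beta$ also improves their final generalization rate.

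## 1 Introduction

In functional regression, one predicts an output function from $p$ input functions. Saha and Balamurugan, cited below as [SB], encode the interactions among the inputs by a graph Laplacian. They place it inside an operator-valued kernel (OVK) and learn the kernel together with the regression map. Their main theorem, Theorem 6.3 of [SB], bounds the sample error of this procedure and leads to their generalization bound.

The proof in [SB] develops Rademacher averages for function-valued maps over several pages. Its central step, part 3 of Lemma 6.2, is a contraction inequality which Maurer (2016) showed to be false. We replace this development by one observation. The predicted functions are bounded pointwise, so two of them that are far apart in $L^2$ must differ, on average, at a random point.

**Contributions:**

- We prove the sample error bound for graph-induced OVKs from two short lemmas. Beyond these, the proof uses only symmetrization, McDiarmid's inequality and the reproducing property.
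- We show that the printed inequality is false for arbitrary trace class OVKs, and false for graph-induced OVKs when $\beta$ is small.
- For the squared loss and every $\beta>0$, we replace the factor $m^{-1/8}$ in the final bound (101) of [SB] by $(p^2\log m/m)^{1/4}$, where $m$ is the sample size.

## 2 Paper Organization

Section 3 credits earlier work and Section 4 fixes the setting. The theorem is stated in Section 5.1, proved in Section 5.2 and applied in Section 5.3. Appendix A contains the counterexamples.

## 3 Related Work

**Learning the Kernel**: For scalar outputs, Ying & Zhou (2007) and Micchelli et al. (2016) control the sample error by a Rademacher average of kernel sections. [SB] follows their plan, and so do we. Ying & Campbell (2010) work with a second-order Rademacher chaos and bound it through the pseudo-dimension. Our quantity $U$ is such a chaos, and Proposition 5.4 is a variant of their estimate. For a fixed OVK, Kadri et al. (2016) obtain generalization bounds from stability.

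**Contraction Inequalities**: Lemma 5.2 treats one sign at a time, as in Meir & Zhang (2003) and Maurer (2016). Maurer's valid vector inequality is the closest earlier tool. It uses Khintchine's inequality and one sign per output coordinate. Here it would leave a doubly indexed average, with a supremum over output operators, still to be compared with the average in [SB]. Foster & Rakhlin (2019) and Reeve & Kabán (2020) reduce finite-dimensional outputs to scalar classes through covering numbers. Random output coordinates appear in Yu et al. (2014) for losses that split over coordinates. We assume no such splitting.

## 4 Notations

Let $\mathcal X=(L^2[0,1])^p$ and $\mathcal Y=L^2[0,1]$, and write $\|\cdot\|$ for the norm of $\mathcal Y$. The sample $z=((x_i,y_i))_{i=1}^m$ is i.i.d. with $\|y_i\|\le\beta$. Every supremum over $y$ runs over the ball $\|y\|\le\beta$, which is how we read the boundedness assumption of [SB]. The $\varepsilon_i$ are uniform signs and the $s_i$ are uniform points of $[0,1]$, all independent of each other and of $z$. As in [SB], we assume that the minimizers below exist and that the suprema are measurable.

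**Kernels**: Let $\mathcal G$ be any family of positive semi-definite scalar kernels on $\mathcal X$ with $g(x,x)=1$, and let $\Gamma\subseteq(0,\infty)$. Put
$$\mathcal K=\{K(x,x')=g(x,x')T_a:\ g\in\mathcal G,\ a\in\Gamma\},\qquad (T_ay)(t)=\int_0^1e^{-a|s-t|}y(s)\,ds .$$
The *graph-induced class* of [SB] has $\Gamma=(0,\infty)$, and its $\mathcal G$ consists of all
$$g(x,x')=\exp\big(-\gamma(x-x')^\top(\mathsf L+D)(x-x')\big).$$
Here $\gamma>0$, $\mathsf L$ is a weighted graph Laplacian, $D$ is a nonnegative diagonal matrix, and components are multiplied by the $L^2$ inner product. The reproducing kernel Hilbert space (RKHS) of $K$ is $\mathcal H_K$, with norm $\|\cdot\|_K$.

**Errors**: For a loss $\mathscr L:\mathcal Y\times\mathcal Y\to[0,\infty)$, the quantities
$$\Xi(t)=\sup_y\sup_{\|u\|\le t}\mathscr L(y,u),\qquad L(t)=\sup_y\sup_{\substack{\|u\|,\|v\|\le t\\u\ne v}}\frac{|\mathscr L(y,u)-\mathscr L(y,v)|}{\|u-v\|}$$
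are assumed finite. Let $\mathscr E(F)=\mathbb E\,\mathscr L(y,F(x))$, and let $\mathscr E_z(F)$ be its empirical version. Given $\lambda>0$, the pair $(K_z,F_z)$ minimizes $\mathscr E_z(F)+\lambda\|F\|_K^2$ over $K\in\mathcal K$ and $F\in\mathcal H_K$. The sample error is
$$S_z(m,\lambda,F)=[\mathscr E(F_z)-\mathscr E_z(F_z)]+[\mathscr E_z(F)-\mathscr E(F)].$$

## 5 Generalization Analysis

### 5.1 Error Bounds

The theorem of [SB] is expressed through
$$\kappa=\sup_{K,x,y}\langle K(x,x)y,y\rangle^{1/2},\qquad\rho=\sqrt{\Xi(0)/\lambda},\qquad\tau=\kappa\rho,\qquad\|F\|_\infty=\sup_{x,y}|\langle F(x),y\rangle|,$$
and the Rademacher average of the sections $\mathcal K_0=\{K(x,\cdot)y\}$,
$$\mathscr R_{m;\mathcal Y}(\mathcal K_0)=\mathbb E\sup_{K,x,y}\Big\|\frac1m\sum_i\varepsilon_iK(x,x_i)y\Big\|.$$
To remove $\beta$ from these quantities, set
$$r=\mathbb E\sup_{g\in\mathcal G,\,x\in\mathcal X}\Big|\frac1m\sum_i\varepsilon_ig(x_i,x)\Big|,\qquad M_F=\sup_x\|F(x)\|,\qquad t_*=\sup_{a\in\Gamma}\|T_a\|\le1 .$$
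The definitions give $\kappa^2=\beta^2t_*$ and $\mathscr R_{m;\mathcal Y}(\mathcal K_0)=\beta t_*r$. Hence
$$\beta\,\mathscr R_{m;\mathcal Y}(\mathcal K_0)=\kappa^2r,\qquad\|F\|_\infty=\beta M_F\ge\kappa M_F.\tag{1}$$
For the graph-induced class $\kappa=\beta$, since $\|T_a\|\to1$ as $a\to0$.

**Theorem 5.1.** Let $c=1$ if the loss is convex in its second argument or $\Gamma$ is a single point, and let $c=2$ otherwise. Fix $K\in\mathcal K$, $F\in\mathcal H_K$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
$$S_z(m,\lambda,F)\le2\rho L(\rho)(cr)^{1/4}+\big(\Xi(\rho)+\Xi(M_F)\big)\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{2}$$
In particular, if $\kappa^2\ge c$, then with the same probability
$$S_z(m,\lambda,F)\le2\rho L(\tau)\beta^{1/4}\big(\mathscr R_{m;\mathcal Y}(\mathcal K_0)\big)^{1/4}+\big(\Xi(\tau)+\Xi(\|F\|_\infty)\big)\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{3}$$

Inequality (3) is exactly the conclusion of Theorem 6.3 of [SB]. The condition $\kappa^2\ge c$ does not appear there, but Proposition A.2 shows that some such condition is necessary. It excludes no data distribution, because $\kappa$ is proportional to $\beta$ and the upper bound $\beta$ may always be enlarged. Inequality (2) needs no normalization.

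### 5.2 Estimating Sample Error

We first regard a function-valued map as a scalar function of $w=(x,s)\in\mathcal X\times[0,1]$. To $K=gT_a$ associate the scalar kernel
$$k\big((x,s),(x',s')\big)=g(x,x')e^{-a|s-s'|}.$$
Each $G$ in the RKHS of $k$ is continuous in $s$, so it is determined by the $\mathcal Y$-valued map $x\mapsto G(x,\cdot)$. The functional $G\mapsto\langle G(x,\cdot),y\rangle$ is represented by $\int_0^1y(s)k((x,s),\cdot)\,ds=K(x,\cdot)y$. By uniqueness of the RKHS, this space is $\mathcal H_K$. Since $k(w,w)=1$,
$$G(w)=\langle G,k(w,\cdot)\rangle_K,\qquad|G(w)|\le\|G\|_K\qquad(G\in\mathcal H_K).\tag{4}$$

Write $w_i=(x_i,s_i)$. The first lemma removes the loss.

**Lemma 5.2 (Contraction at random points).** Fix $x_1,\dots,x_m$. Let $\mathcal B$ be a nonempty class of functions $G:\mathcal X\times[0,1]\to[-1,1]$ that are continuous in $s$. Let $\phi_1,\dots,\phi_m$ be real $\ell$-Lipschitz functions on the unit ball of $\mathcal Y$. Then
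$$\mathbb E\sup_{G\in\mathcal B}\frac1m\sum_i\varepsilon_i\phi_i(G(x_i,\cdot))\le\ell\,\Big(\mathbb E\sup_{G\in\mathcal B}\frac1m\sum_i\varepsilon_iG(w_i)\Big)^{1/2}.$$

*Proof.* We may take $\ell=1$. Abbreviate $\phi_i(G(x_i,\cdot))$ to $\phi_i(G)$, and fix $\theta>0$. For $G,G'\in\mathcal B$, the function $u=G(x_i,\cdot)-G'(x_i,\cdot)$ satisfies $|u|\le2$. Therefore
$$\phi_i(G)-\phi_i(G')\le\|u\|\le\sqrt{2\,\mathbb E_{s_i}|u(s_i)|}\le\theta+\frac{\mathbb E_{s_i}|G(w_i)-G'(w_i)|}{2\theta}.\tag{5}$$
For any bounded $h:\mathcal B\to\mathbb R$, it follows that
$$\begin{aligned}
\mathbb E_{\varepsilon_i}\sup_G\,[h(G)+\varepsilon_i\phi_i(G)]
&=\frac12\sup_{G,G'}\,[h(G)+h(G')+\phi_i(G)-\phi_i(G')]\\
&\le\frac\theta2+\frac12\,\mathbb E_{s_i}\sup_{G,G'}\Big[h(G)+h(G')+\frac{|G(w_i)-G'(w_i)|}{2\theta}\Big]\\
&=\frac\theta2+\mathbb E_{s_i,\varepsilon_i}\sup_G\Big[h(G)+\frac{\varepsilon_iG(w_i)}{2\theta}\Big].
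\end{aligned}$$
The inequality is (5). In the last step the absolute value can be dropped, because $G$ and $G'$ may be exchanged.

Apply this for $i=1,\dots,m$ in turn, each time conditioning on the other variables and letting $h$ be the sum of the other $m-1$ terms. If $Q\ge0$ denotes the expectation on the right of the lemma, the left side is then at most $\theta/2+Q/(2\theta)$. The infimum over $\theta$ is $\sqrt Q$. $\square$

The second lemma removes the random points from the chaos
$$U=\mathbb E\sup_{K\in\mathcal K}\frac1{m^2}\sum_{i,j}\varepsilon_i\varepsilon_jk(w_i,w_j).$$

**Lemma 5.3.** We have $U\le2r$. If $\Gamma$ is a single point, then $U\le r$.

*Proof.* Since $\sum_{i,j}\varepsilon_i\varepsilon_jk(w_i,w_j)\le\sum_j|\sum_i\varepsilon_ik(w_i,w_j)|$, it suffices to bound $\mathbb E\sup_K|\sum_i\varepsilon_ik(w_i,w_j)|$ by $2mr$, respectively $mr$, for each $j$.

Condition on all the $w_i$, write $w_j=(\bar x,\bar s)$, and relabel the points in order of increasing $|s_i-\bar s|$. For every $a$, the weights $b_i=e^{-a|s_i-\bar s|}$ then satisfy $1\ge b_1\ge\dots\ge b_m\ge b_{m+1}:=0$. Put $V_n(g,x)=\sum_{i\le n}\varepsilon_ig(x_i,x)$ and $|V_n|_*=\sup_{g,x}|V_n(g,x)|$. Summation by parts gives
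$$\Big|\sum_i\varepsilon_ib_i\,g(x_i,\bar x)\Big|\le\sum_n(b_n-b_{n+1})|V_n|_*\le\max_n|V_n|_*.\tag{6}$$

Now use Lévy's reflection argument. Suppose $n$ is the first index with $|V_n|_*>t$. Reversing all signs after $n$ preserves this event and turns $V_m$ into $2V_n-V_m$. At least one of these two has norm greater than $t$. Thus $\mathbb P(\max_n|V_n|_*>t)\le2\,\mathbb P(|V_m|_*>t)$. Integrating over $t$ and the $w_i$ gives $\mathbb E\max_n|V_n|_*\le2mr$.

If $\Gamma$ is a single point, the $b_n$ do not depend on $K$. We then use the middle expression in (6), together with $\mathbb E_\varepsilon|V_n|_*\le\mathbb E_\varepsilon|V_m|_*$, which is Jensen's inequality. $\square$

We combine the lemmas with two standard facts about an i.i.d. sample $z=(z_1,\dots,z_m)$ (see Boucheron et al., 2013).

- *McDiarmid's inequality.* If changing one $z_i$ changes $\Psi(z)$ by at most $C/m$, then $\Psi\le\mathbb E\Psi+C\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.
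- *Symmetrization.* For a uniformly bounded class of real functions $f$, we have $\mathbb E\sup_f[\mathbb Ef-\frac1m\sum_if(z_i)]\le2\,\mathbb E\sup_f\frac1m\sum_i\varepsilon_if(z_i)$.

*Proof of Theorem 5.1.* Let $\mathcal B$ be the union of the unit balls of the spaces $\mathcal H_K$, $K\in\mathcal K$. Comparing $F_z$ with $0$ gives $\lambda\|F_z\|_{K_z}^2\le\Xi(0)$, so $F_z\in\rho\mathcal B$. Hence
$$S_z(m,\lambda,F)\le\Psi(z):=\sup_{G\in\mathcal B}[\mathscr E(\rho G)-\mathscr E_z(\rho G)]+[\mathscr E_z(F)-\mathscr E(F)].$$
The last bracket has mean zero, so
$$\begin{aligned}
\mathbb E\Psi&\le2\,\mathbb E\sup_{G\in\mathcal B}\frac1m\sum_i\varepsilon_i\mathscr L(y_i,\rho G(x_i,\cdot))\\
&\le2\rho L(\rho)\Big(\mathbb E\sup_{G\in\mathcal B}\frac1m\sum_i\varepsilon_iG(w_i)\Big)^{1/2}\\
&=2\rho L(\rho)\Big(\mathbb E\sup_{K\in\mathcal K}\Big\|\frac1m\sum_i\varepsilon_ik(w_i,\cdot)\Big\|_K\Big)^{1/2}\le2\rho L(\rho)\,U^{1/4}.
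\end{aligned}$$
The first line is symmetrization. The second is Lemma 5.2, applied given $z$ with $\phi_i(u)=\mathscr L(y_i,\rho u)$, followed by Jensen's inequality. The third uses (4) and Jensen's inequality again.

By (4) and $\mathscr L\ge0$, changing one observation changes $\Psi$ by at most $(\Xi(\rho)+\Xi(M_F))/m$. So, with probability at least $1-\delta$,
$$S_z(m,\lambda,F)\le2\rho L(\rho)U^{1/4}+\big(\Xi(\rho)+\Xi(M_F)\big)\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{7}$$
Lemma 5.3 now gives (2) with $c=2$, and with $c=1$ when $\Gamma$ is a single point.

For a convex loss, compare $F_z$ with $tF_z$, where $0<t<1$:
$$\lambda(1-t^2)\|F_z\|_{K_z}^2\le\mathscr E_z(tF_z)-\mathscr E_z(F_z)\le(1-t)\,\Xi(0).$$
Dividing by $1-t$ and letting $t\to1$ gives $\|F_z\|_{K_z}\le\rho/\sqrt2$. Thus (7) holds with $\rho/\sqrt2$ in place of $\rho$. Since $2^{-1/2}(2r)^{1/4}\le r^{1/4}$, we obtain (2) with $c=1$.

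Finally, if $\kappa^2\ge c$, then (1) gives $cr\le\beta\mathscr R_{m;\mathcal Y}(\mathcal K_0)$ and $M_F\le\|F\|_\infty$, and also $\rho\le\tau$. As $L$ and $\Xi$ are nondecreasing, (2) implies (3). $\square$

### 5.3 Learning Rates for Graph-induced Operator-valued Kernels

For the graph-induced class, $U$ can be bounded directly. Let $d=p(p+1)/2+2$. We use two classical results.

- *Sauer's lemma for half-spaces* (Sauer, 1972). Affine half-spaces cut out at most $(N+1)^d$ subsets of $N$ points in $\mathbb R^{d-1}$.
- *Bonami's inequality* (Bonami, 1970). A polynomial $Z$ of degree at most two in independent uniform signs satisfies $\|Z\|_{L^q}\le(q-1)\|Z\|_{L^2}$ for $q\ge2$.

**Proposition 5.4.** For the graph-induced class and $m\ge2$, we have $U\le10\,d\log m/m$.

*Proof.* Condition on the $w_i$. Let $\vartheta\in\mathbb R^{d-1}$ list $a$ and the upper triangular entries of $\gamma(\mathsf L+D)$. Then $k(w_i,w_j)=e^{-\langle\vartheta,\Delta_{ij}\rangle}$, where $\Delta_{ij}=\Delta_{ji}$ depends only on $w_i$ and $w_j$, $\Delta_{ii}=0$, and $\langle\vartheta,\Delta_{ij}\rangle\ge0$.

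For $v\ge0$ we have $e^{-v}=\int_0^\infty\mathbf 1[v\le t]e^{-t}dt$. So every kernel matrix is a convex combination of matrices $B_{ij}=\mathbf 1[\langle\vartheta,\Delta_{ij}\rangle\le t]$. As $\vartheta$ and $t$ vary, at most $(\binom m2+1)^d\le m^{2d}$ such matrices occur.

Each $Z_B=\sum_{i,j}\varepsilon_i\varepsilon_jB_{ij}$ has $\mathbb EZ_B^2\le m^2+4\binom m2\le3m^2$. With $q=2d\log m$,
$$\mathbb E\max_BZ_B\le\Big(\sum_B\mathbb E|Z_B|^q\Big)^{1/q}\le e\,q\sqrt3\,m\le10\,d\,m\log m .$$
Dividing by $m^2$ finishes the proof. $\square$

Let $F^*$ minimize $\mathscr E$ over all measurable maps, and define the regularization error
$$\mathcal R^*(\lambda)=\min_{K\in\mathcal K,\,F\in\mathcal H_K}\big[\mathscr E(F)-\mathscr E(F^*)+\lambda\|F\|_K^2\big].$$

**Corollary 5.5.** Take the graph-induced class, the loss $\|y-u\|^2$, any $\beta>0$, $m\ge2$ and $\lambda\le1$. With probability at least $1-\delta$,
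$$\mathscr E(F_z)-\mathscr E(F^*)\le\frac{8\beta^2}\lambda\,\omega+\mathcal R^*(\lambda),\qquad\omega=\Big(\frac{10\,d\log m}m\Big)^{1/4}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$
If $\mathcal R^*(\lambda)\le c'\lambda^\eta$ and $\omega\le1$, the choice $\lambda=\omega^{1/(1+\eta)}$ gives the bound $(8\beta^2+c')\,\omega^{\eta/(1+\eta)}$.

*Proof.* Let $(K,F)$ attain $\mathcal R^*(\lambda)$. Since $\mathscr E_z(F_z)\le\mathscr E_z(F)+\lambda\|F\|_K^2$, we have
$$\mathscr E(F_z)-\mathscr E(F^*)\le S_z(m,\lambda,F)+\mathcal R^*(\lambda).$$
Comparing $F$ with $0$ gives $M_F\le\|F\|_K\le\rho$. Here $\rho=\beta/\sqrt\lambda\ge\beta$, so $L(\rho)\le4\rho$ and $\Xi(\rho)\le4\rho^2$. Insert these bounds and Proposition 5.4 into (7). $\square$

Up to a logarithm, the rate is $m^{-\eta/(4+4\eta)}$. The rate in (101) of [SB], under the same assumption on $\mathcal R^*$, is $m^{-\eta/(8+8\eta)}$.

## 6 Conclusion

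One random evaluation per observation reduces the sample error analysis of graph-induced OVKs to the scalar case. The fourth root in the bound comes from two square roots, one in (5) and one in the RKHS norm.

We do not claim that the normalization $\kappa^2\ge c$ is the weakest possible. For a nonconvex loss, with $a$ learned and $1\le\kappa<\sqrt2$, our argument gives (3) only with an extra factor of at most $2^{1/4}$ in its first term. This case does not arise for the squared loss used in [SB].

## A Appendix

Both examples use the squared loss, $F=0$, and outputs of norm exactly $\beta$. Thus $S_z(m,\lambda,0)=\mathscr E(F_z)-\mathscr E_z(F_z)$, $\Xi(t)=(\beta+t)^2$ and $L(t)\le2(\beta+t)$.

### A.1 Arbitrary Classes of Kernels

**Proposition A.1.** Fix $\beta>0$, $\delta\in(0,1)$ and $\lambda=1$. For all large $m$, there are a distribution and a finite class of OVKs of rank at most one, with $\kappa=\beta$, for which (3) fails with probability one.

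*Proof.* Choose distinct $\xi_1,\dots,\xi_{2m}\in\mathcal X$ and orthonormal $e_1,\dots,e_{2m}\in\mathcal Y$. Let $(x,y)$ be uniform on the pairs $(\xi_n,\beta e_n)$. For each $m$-element set $I$ of indices, let $f_I(\xi_n)=e_n$ for $n\in I$, and let $f_I=0$ elsewhere. Put
$$K_I(x,x')y=\langle y,f_I(x)\rangle f_I(x').$$
The RKHS of $K_I$ is spanned by $f_I$, which has norm one. For this class $\kappa=\beta$. Since $f_I(x_i)$ is the projection of $y_i/\beta$ onto the span of $\{e_n:n\in I\}$,
$$\mathscr R_{m;\mathcal Y}(\mathcal K_0)\le\mathbb E\Big\|\frac1m\sum_i\varepsilon_iy_i\Big\|\le\frac\beta{\sqrt m}.$$
So the right side of (3) tends to zero as $m\to\infty$.

Suppose a fraction $\alpha$ of the sample has its index in $I$. The objective at $bf_I$ is $\beta^2-2\alpha\beta b+(1+\alpha)b^2$, with minimum $\beta^2(1-\alpha^2/(1+\alpha))$ over $b$. Some $I$ has $\alpha=1$, so every minimizer has $\alpha=1$ and $b=\beta/2$. Then $\mathscr E_z(F_z)=\beta^2/4$ and $\mathscr E(F_z)=5\beta^2/8$. Hence $S_z=3\beta^2/8$ for every sample. $\square$

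### A.2 Small Output Bounds

**Proposition A.2.** Take the graph-induced class, any $m\ge1$ and $\delta=3^{-m}$. There is a $\lambda>0$ such that, for every sufficiently small $\beta$ and a suitable distribution, (3) fails with probability at least $2^{1-m}>\delta$.

*Proof.* Fix a unit vector $v\in\mathcal Y$ with $\int_0^1v=0$. Let the input always be $x_0$, and let $y=\pm\beta v$ with equal probabilities. Write $\bar y$ for the mean of the sampled outputs. The ridge regression formula shows that the least value of the objective on $\mathcal H_{gT_a}$ is
$$\beta^2-\|\bar y\|^2+\|\bar y\|^2\psi(a),\qquad\psi(a)=\lambda\langle v,(T_a+\lambda)^{-1}v\rangle .$$
The operator $T_1$ is injective, because $e^{-|s|}$ has a positive Fourier transform. We can therefore fix $\lambda$ with $\psi(1)\le1/16$. As $a\to0$ or $a\to\infty$, we have $T_av\to0$ and so $\psi(a)\to1$. Hence the continuous function $\psi$ attains its minimum, and $F_z$ exists.

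With probability $2^{1-m}$, all outputs equal $y_1$. Then $\|y_1-F_z(x_0)\|\le\beta/4$, and so
$$S_z=\beta^2+\|F_z(x_0)\|^2-\|y_1-F_z(x_0)\|^2=2\langle y_1,F_z(x_0)\rangle\ge\tfrac32\beta^2 .$$
On the other hand, $\rho=\beta/\sqrt\lambda$, $\tau=\beta^2/\sqrt\lambda$ and $\mathscr R_{m;\mathcal Y}(\mathcal K_0)\le\beta$. As $\beta\to0$, the right side of (3) is therefore $\sqrt{2\log3}\,\beta^2+O(\beta^{5/2})$. Since $\sqrt{2\log3}<3/2$, the inequality fails for small $\beta$. $\square$
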